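# Asymptotically Optimal Control Design under Limited Model Information for Networks of Many Weak Links with Arbitrary Dependence in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic control of a linear network in which each controller measures the full state but knows only its own row of the model. The network has $N$ subsystems, a known nominal part, and up to $d\to\infty$ independent uncertain links of size $d^{-1/2}$ per subsystem. Its disturbances are Gaussian and not exponentially small in $d$. A link may depend on its past in any way, so Markov jump and time-invariant plants are included. The controllers may learn, signal through the plant, and broadcast $o(d)$ bits each per step. For a fixed horizon, we construct a Riccati-type recursion on trajectories whose value bounds the cost of every strategy from below, up to $o(N)$. Sharing disturbance forecasts attains this bound whenever the bit budget diverges, however slowly, and in several cases no messages are needed. For fully-actuated subsystems with stationary Markov links, the result extends to long horizons over which each controller emits $o(d)$ information in total. For a homogeneous time-invariant network with actuator gain $\epsilon\to0$, the largest limiting ratio between the costs under limited and full model information is asymptotic to $(4\epsilon)^{-2/3}$.

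## 1 Introduction

### 1.1 Motivation

In a power grid or a supply chain, each operator tends to know how the rest of the network acts on its own subsystem, and to have only statistics about everything else. It is natural to ask for the best controller that can be built from such knowledge, and for the loss relative to a design that uses the whole model.

Farokhi and Johansson [1] found the best controller when the parameters are drawn afresh at every step. Under that assumption there is nothing to learn and nothing worth telling the other controllers. Physical parameters persist, however. Each input then serves to regulate, to probe and to signal, and the problem becomes a dynamic team with nonclassical information. Persistence cannot be ignored: in Example 1 below, the design for independent parameters fails to stabilize a time-invariant plant with the same marginal law.

We solve the problem with persistent parameters, to leading order, when the uncertainty is spread over many weak links.

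### 1.2 Related Studies

Langbort and Delvenne [2] introduced control design with limited model information. For static controllers and fully-actuated plants, they obtained the worst-case ratio $1+1/\epsilon^2$; see also [3]. The same expression bounds the ratio for temporally independent parameters [1], and Markov jump parameters are left there as future work. For a fixed time-invariant network and an ergodic cost, adaptive controllers achieve ratio one [4], since the cost of learning is averaged away.

Mishra, Langbort and Dullerud [5] solved problems with correlated parameters when information is partially nested, or when all Markov parameters are shared with a one-step delay. The two-controller solution in [6] has temporally independent modes. Here the parameters persist and stay private, so signalling matters, as it does in [7, 8]. We know of no earlier solution for this information pattern.

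Several of our tools are borrowed. Certifying a team optimum by stationarity goes back to Radner [9]. Splitting a trajectory according to when information arrives is used in [10]. Conditional independence given a transcript and superadditivity of information are standard in communication complexity [11]. Hiding messages in small input perturbations appears in [12]. Our matrices $S_k$ resemble the Onsager correction in approximate message passing, whose optimality among first-order methods [13] is similar in spirit to our lower bound. Uncontrolled random networks near instability are studied in [14].

### 1.3 Main Contribution

Theorem 2 is the main result. It concerns a fixed horizon, many weak independent links, Gaussian disturbances, and $o(d)$ broadcast bits per controller and step. It shows that any cost of order $N$ equals an explicit number $J_T^*$, plus the squared distance to one explicit linear closed loop, up to $o(N)$. The strategy may be nonlinear, adaptive and randomized. The nominal dynamics may be coupled, unstable and under-actuated, and the temporal law of each link is unrestricted. The value $J_T^*$ is attained with any diverging bit budget. It is also attained without messages if the process noise is small and every subsystem has an actuator.

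Corollary 5 recovers the controller of [1]. With no nominal dynamics and a block-diagonal cost, that controller remains asymptotically optimal under every temporal law. Theorem 6 treats long horizons for fully-actuated subsystems with stationary Markov links. Theorems 7 and 8 compute the value of global model information in a homogeneous time-invariant network, and show that the information threshold has the right order.

### 1.4 Paper Outline

Section 2 sets up the model. Sections 3 and 4 treat limited and full model information, Section 5 compares them, and Section 6 concludes.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for mutual information in nats. Limits are taken along a sequence of networks with $N\to\infty$. Constants $C$ do not depend on $N$. We put
$$\mathcal R(A,P,B,R)=A^\top\big(P-PB(R+B^\top PB)^{-1}B^\top P\big)A .$$

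## 2 Control Systems with Temporally Dependent Parameters

Subsystem $i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$ and dynamics
$$x_i(k+1)=\sum_{j=1}^N A_{ij}(k)x_j(k)+B_{ii}u_i(k)+w_i(k+1),\qquad x_i(0)=w_i(0).$$
Let $n=\sum_i n_i$ and $B=\operatorname{diag}(B_{ii})$. Write $A(k)=\bar A+\tilde A(k)$ with $\mathbb E\tilde A(k)=0$. The cost is
$$J_T=\mathbb E\Big[\sum_{k=0}^{T}x(k)^\top Qx(k)+\sum_{k=0}^{T-1}u(k)^\top Ru(k)\Big],$$
where $Q>0$ and $R=\operatorname{diag}(R_{ii})>0$. Two assumptions hold throughout.

**Assumption 1.** The processes $A_{ij}(\cdot)$ and the vectors $w_i(k)$ are mutually independent.

**Assumption 2.** There is $d\to\infty$ such that:

- In each block row, at most $d$ of the processes $\tilde A_{ij}(\cdot)$ are nonzero. We call these the *links*.
- The quantities $n_i$, $m_i$, $\|\bar A\|$, $\|B\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$, and each moment of $\sqrt d\,\|\tilde A_{ij}(k)\|$ and of $\|\tilde A(k)\|$, are bounded uniformly in $N,i,j,k$.
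- $w_i(k)\sim\mathcal N(0,W_i(k))$, where $\sigma^2I\le W_i(k)\le I$ and $\log(1/\sigma)=o(d)$.

**Example 1.** Take scalar subsystems with $Q=R=I$, $W_i(k)=1$, $B=\epsilon I$ and
$$A(k)=\alpha I+gX(k)/\sqrt N,\qquad g,\epsilon>0 .$$
The entries of $X(k)$ are independent stationary symmetric Markov chains on $\{\pm1\}$ with one-step correlation $\gamma\in[0,1]$. The assumptions hold with $d=N$, by the norm bound in [15, Theorem 4.4.5].

For $\gamma=0$, the stationary design of [1] has closed-loop matrix $A/(1+\epsilon^2p)$, where $p=1+(\alpha^2+g^2)p/(1+\epsilon^2p)$. If $\alpha=g=0.6$ and $\epsilon=0.1$, then $1+\epsilon^2p<1.04$. By the circular law [16], $A$ has eigenvalues near $1.2$. This design therefore fails to stabilize the time-invariant plant ($\gamma=1$), with probability tending to one. ▷

**Definition 1.** In a *strategy with budget* $b\ge0$, controller $i$ chooses at time $k$ an input $u_i(k)$ and a message $\mu_i(k)\in\{0,1\}^b$. Both are measurable functions of:

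- its own parameters $\{A_{ij}(t):1\le j\le N,\ t\le k\}$;
- the public record $\mathcal F_k=\sigma(x(0),\dots,x(k),\mu(0),\dots,\mu(k-1))$;
- an independent private random seed.

All probability laws are known. Infima of $J_T$ are over these strategies.

The case $b=0$ is the information pattern of [1]. Let $\theta$ denote the whole parameter process. The plant itself can reveal only a limited amount about $\theta$.

**Lemma 1.** *If $J_T=O(NT)$, then $\mathbb I(\theta;\mathcal F_T)\le CNT(1+b+\log(1/\sigma))$.*

**Proof.** The initial state is independent of $\theta$, and the messages contribute at most $NTb\log2$ to the chain rule. The vector $w(k+1)$ is independent of $\theta$ and of everything that precedes it. In terms of differential entropy $h$,
$$\mathbb I(\theta;x(k+1)\mid\mathcal F_k)\le h(x(k+1))-h(w(k+1))\le\frac n2\log\frac{\mathbb E\|x(k+1)\|^2}{n\sigma^2}.$$
Sum over $k$ and use concavity of the logarithm. □

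## 3 Optimal Control Design with Limited Model Information

### 3.1 Finite-Horizon Cost Function

Fix $T$; constants in this subsection may depend on it. Stack the states, inputs and disturbances into trajectories $\mathbf x,\mathbf u,\mathbf w$. The dynamics become
$$L\mathbf x=\mathbf B\mathbf u+G\mathbf x+\mathbf w, \tag{1}$$
where
$$(L\mathbf x)(t)=x(t)-\bar Ax(t-1),\quad (\mathbf B\mathbf u)(t)=Bu(t-1),\quad (G\mathbf x)(t)=\tilde A(t-1)x(t-1),$$
and terms with time index $-1$ are zero. Let $\mathbf Q,\mathbf R$ be the stacked weights. For $z=(\mathbf x,\mathbf u)$ put
$$\langle z,z'\rangle_J=\mathbb E[\mathbf x^\top\mathbf Q\mathbf x'+\mathbf u^\top\mathbf R\mathbf u'],$$
so that $J_T=\|z\|_J^2$. Let $\Pi_i$ project onto the coordinates of subsystem $i$, and $\Theta_k$ onto times $t\ge k$.

For $1\le k\le T$, define the forecast $G^{[k]}=\mathbb E[G\mid A(0),\dots,A(k-1)]$, and set
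$$G_{k,k-1}=G^{[k]},\qquad G_{kl}=G^{[k]}-G^{[k-1]}\quad(0\le l<k-1).$$
Controller $i$ knows $\Pi_iG_{kl}$ at time $k-1$. For $l<T$ we have $\sum_{k>l}G_{kl}=G$. If $\mathbf x$ vanishes before time $l$, then $G_{kl}\mathbf x$ vanishes before time $k$.

**Backward recursion.** Start from $S_T=0$. Given $S_k\ge0$, consider the deterministic problem
$$\min\ \mathbf x^\top(\mathbf Q+S_k)\mathbf x+\mathbf u^\top\mathbf R\mathbf u\quad\text{subject to}\quad L\mathbf x=\mathbf B\mathbf u+\mathbf f \tag{2}$$
in two versions.

- *Local version* ($k\ge1$). Here $\mathbf f=\Theta_k\Pi_i\xi$. The permitted inputs are $u_i(k-1)$ and all $u(t)$ with $t\ge k$. Write the minimum as $(\Pi_i\xi)^\top V_k\Pi_i\xi$, with $V_k$ symmetric and block diagonal across subsystems.
- *Common version.* Here $\mathbf f$ is a vector $w\in\mathbb R^n$ placed at time $k$. The permitted inputs are $u(t)$ with $t\ge k$. Write the minimum as $w^\top P(k)w$.

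The recursion and its value are
$$S_l=\sum_{k>l}\mathbb E\big[G_{kl}^\top V_kG_{kl}\big],\qquad J_T^*=\sum_{k=0}^T\mathbb E\big[w(k)^\top P(k)w(k)\big]. \tag{3}$$
Only second moments of the link forecasts are needed.

For $\zeta=(\xi,w)$, let $(K_k\zeta,U_k\zeta)$ be the sum of the minimizers $(\mathbf x,\mathbf u)$ of the $N$ local problems and the common problem. For $k=0$, only the common problem is used. The projection $\Pi_i$ acts on both entries of $\zeta$.

All these matrices have bounded norm, by backward induction. Indeed, comparison with $\mathbf u=0$ bounds $V_k$, $P(k)$ and the early inputs $u_i(k-1)$. The early inputs are a block-diagonal function of $\xi$. Given them, the remaining inputs come from one bounded linear map that does not depend on $i$.

**Forward recursion.** Set $\xi^0=0$ and
$$\xi^k=\sum_{l<k}G_{kl}\mathbf x^l,\qquad \zeta^k=(\xi^k,w(k)),\qquad \mathbf x^k=K_k\zeta^k,\qquad \mathbf u^k=U_k\zeta^k. \tag{4}$$
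Let $z^*=(\mathbf x^*,\mathbf u^*)=\sum_k(\mathbf x^k,\mathbf u^k)$. Since $G\mathbf x^T=0$, we have $\sum_k\xi^k=G\mathbf x^*$, so $z^*$ solves (1).

In words, $\mathbf x^k$ is the revision made at time $k$ to a common plan. At time $k-1$, controller $i$ computes $\Pi_i\xi^k$, the change in its forecast of what its links will inject. It reacts at once and broadcasts the change, and the others react one step later.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $T$ is fixed, and $b=o(d)$.*

*(a) We have $\|z^*\|_J^2=J_T^*+o(N)$. Every strategy with $J_T=O(N)$ satisfies*
$$J_T=J_T^*+\|z-z^*\|_J^2+o(N). \tag{5}$$
*In particular, $\inf J_T\ge J_T^*-o(N)$.*

*(b) We have $\inf J_T=J_T^*+o(N)$ in each of the following cases:*

*(i) $b\to\infty$;*

*(ii) $b=0$, the norms $\|B_{ii}\|$ are bounded away from zero, and $\max_{i,\,k\ge1}\|W_i(k)\|=o(1/\log N)$.*

Case (ii) allows an initial state of order one. It is a small-noise version of the setting of [1].

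The proof uses two lemmas and the following conventions. A random matrix is *bounded* if each moment of its norm is bounded. A random vector $v$ with $O(N)$ coordinates is *tame* if each moment of $\|v\|/\sqrt N$ is bounded. We write $v\approx v'$ if both are tame and $\mathbb E\|v-v'\|^2=o(N)$. Conditional expectation preserves this relation. By Hölder's inequality, so does multiplication by a bounded matrix.

Given integers $\Lambda\to\infty$, let $[v]$ round each coordinate towards zero into $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$. Call $v$ *regular* if $v\approx F\mathbf w$ for a bounded matrix $F$ that depends only on $\theta$. Every $\zeta^k$ is regular. Moreover,
$$v\text{ regular}\quad\Longrightarrow\quad[v]\approx v. \tag{6}$$
This holds because the coordinates of $F\mathbf w$ have bounded fourth moments, and $|[a]-a|\le\Lambda^{-1}+|a-a'|+(|a'|-\Lambda)_+$ for real $a,a'$.

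**Lemma 3.** *In cases (i) and (ii), some strategy has $z\approx z^*$.*

**Proof.** In case (i), let $\Lambda$ grow so slowly that one block $\Pi_i[\xi]$ fits into $b$ bits. The controllers maintain public vectors $\check\zeta^k=(\check\xi^k,\check w(k))$ and $\check{\mathbf x}^k=K_k\check\zeta^k$. At time $k-1$ they broadcast their blocks of
$$\check\xi^k=\Big[\sum_{l<k}G_{kl}\check{\mathbf x}^l\Big].$$
At time $k$ they define $\check w(k)$ as the unique vector for which $x(k)=\sum_{l\le k}\check{\mathbf x}^l(k)$. They apply $\mathbf u=\sum_kU_k\check\zeta^k+\mathbf e$, where for now $\mathbf e=0$. This is admissible by the choice of permitted inputs in (2). Comparing (1) with (2) gives
$$\check{\mathbf w}-\mathbf w=\mathbf B\mathbf e+\sum_k\Big(\sum_{l<k}G_{kl}\check{\mathbf x}^l-\check\xi^k\Big),$$
and the $k$th summand vanishes before time $k$. Induction and (6) yield $\check\zeta^k\approx\zeta^k$, and hence $z\approx z^*$.

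In case (ii), the same messages are sent through the plant. Label them $0,\dots,q-1$, and let $s^2=\max_{i,\,k\ge1}\|W_i(k)\|$. Choose $\Delta\to0$ and $\Lambda\le N$ tending to infinity so slowly that $\Delta/(qs\sqrt{\log N})\to\infty$. Pick bounded vectors $v_i$ with $\|B_{ii}v_i\|=1$.

Controller $i$ can compute $x_i(k)-w_i(k)$ at time $k-1$. It adds $tv_i$ to its input, with $|t|\le\Delta$, so that the component of that vector along $B_{ii}v_i$ equals $\Delta/q$ times its label, modulo $\Delta$. Every controller, including the sender, decodes by rounding the same component of $x_i(k)$, and uses the result as $\Pi_i\check\xi^k$. The probability of any decoding error decays faster than every power of $N$. So the decoding errors and the resulting input discrepancy $\mathbf e$ are $\approx0$, and the same induction applies. □

The next lemma is the core of the paper. To improve on $z^*$, the controllers would need the product of $G^\top$ with its costate. We show that a record carrying $o(Nd)$ nats reveals only the part of this product that the matrices $S_k$ already account for.

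**Lemma 4.** *If $J_T=O(N)$ and $\mathbb I(\theta;\mathcal F_T)=o(Nd)$, then*
$$\langle z,z^*\rangle_J=J_T^*+o(N).$$
*For Markov links, this also holds if the plant and the strategy were started before time $0$. In that case $J_T$ counts only times $0,\dots,T$, while $\mathcal F_T$ includes the earlier record.*

**Proof.** Put
$$\rho^2=\frac{\mathbb I(\theta;\mathcal F_T)}{Nd}+\frac{\log d}{d},\qquad \Lambda=\lceil\rho^{-1/4}\rceil .$$
Then $\Lambda\to\infty$, $\Lambda^2\rho\to0$ and $\Lambda^2/d\to0$. Define a quantized copy of (4) by
$$\tilde\zeta^k=\Big[\Big(\sum_{l<k}G_{kl}K_l\tilde\zeta^l,\ w(k)\Big)\Big].$$
By (6) and induction, $\tilde\zeta^k\approx\zeta^k$.

Let $\mathcal G_k=\mathcal F_k\vee\sigma(\tilde\zeta^0,\dots,\tilde\zeta^k)$. Let $\mathcal G_{-1}$ be the earlier record, trivial if there is none. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$ and
$$\hat\zeta^k=\tilde\zeta^k-\mathbb E_{k-1}\tilde\zeta^k,\qquad \hat{\mathbf x}^k=K_k\hat\zeta^k,\qquad \hat{\mathbf u}^k=U_k\hat\zeta^k .$$
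Note that $\|\Pi_i\hat\zeta^k\|\le C\Lambda$. Let $\omega_i$ consist of block row $i$ of $A(\cdot)$, the disturbances $w_i(\cdot)$, and seed $i$.

**Claim 1.** *The $\omega_i$ are conditionally independent given $\mathcal G_k$. If $f_i$ is a function of $(\omega_i,\mathcal G_{k-1})$, then so is $\mathbb E_kf_i$.*

The field $\mathcal G_k$ is obtained from $\mathcal G_{k-1}$ by revealing $(x_i(k),\mu_i(k-1),\Pi_i\tilde\zeta^k)$ for each $i$. This triple is a function of $(\omega_i,\mathcal G_{k-1})$. Conditioning a product measure on one function of each factor gives a product measure in which each factor is conditioned separately. Induction from the starting time proves the claim.

Consequently, suppose $f_i$ is a square-integrable function of $(\omega_i,\mathcal G_l)$ with $\mathbb E_lf_i=0$. For $m\ge l$ and $i\ne j$,
$$\mathbb E\langle\mathbb E_mf_i,\mathbb E_mf_j\rangle=\mathbb E\langle f_i,f_j\rangle=0. \tag{7}$$
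The same holds if each $f_i$ is a function of $\omega_i$ alone and $\mathbb Ef_i=0$.

For $l<k$, define
$$M^{kl}_i=G^\top\Pi_iV_kG_{kl}-\mathbb E[G^\top\Pi_iV_kG_{kl}],\qquad M^{kl}=\sum_iM_i^{kl}.$$

**Claim 2.** *If $\mathbb I(\theta;\mathcal H)\le C\rho^2Nd$, then $\mathbb E\|\mathbb E[G\mid\mathcal H]\|_F^2\le C\rho N$. The hypothesis holds for each $\mathcal G_m$, even after one more quantized vector is adjoined. Furthermore, $\mathbb E\|\mathbb E_mM^{kl}\|_F^2\le C\rho N$.*

A quantized vector has entropy at most $CN\log d$, which gives the second sentence.

Let $f$ be a centered scalar function of a collection $\theta_S$ of links. Truncate $f$ at level $t$ and apply Pinsker's inequality. This gives
$$\mathbb E\big|\mathbb E[f\mid\mathcal H]\big|^2\le4t^2\,\mathbb I(\theta_S;\mathcal H)+2t^{-2}\,\mathbb Ef^4 .$$
Optimizing over $t$ gives the bound $6\sqrt{\mathbb Ef^4\cdot\mathbb I(\theta_S;\mathcal H)}$.

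Order the links and put $\iota_e=\mathbb I(\theta_e;\mathcal H\mid\theta_{<e})$. Then $\sum_e\iota_e=\mathbb I(\theta;\mathcal H)$. Since the links are independent, $\mathbb I(\theta_S;\mathcal H)\le\sum_{e\in S}\iota_e$.

There are at most $Nd$ nonzero blocks in $G$. Each depends on one link and has $L^4$ norm at most $Cd^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb E\|\mathbb E[G\mid\mathcal H]\|_F^2\le Cd^{-1}\sqrt{Nd\cdot\mathbb I(\theta;\mathcal H)}\le C\rho N .$$
The matrices $M_i^{kl}$ have at most $Nd^2$ nonzero blocks in total. Each depends on at most two links and has $L^4$ norm at most $C/d$. Each link occurs in at most $2d$ of these blocks. By (7),
$$\mathbb E\|\mathbb E_mM^{kl}\|_F^2=\sum_i\mathbb E\|\mathbb E_mM_i^{kl}\|_F^2\le Cd^{-2}\sqrt{Nd^2\cdot2d\,\mathbb I(\theta;\mathcal G_m)}\le C\rho N .$$

**Claim 3.** *Let $Y=\sum_iY_i$ be bounded, where $Y_i$ depends only on block row $i$ of $A(\cdot)$. If $\mathbb E\|\mathbb E_kY\|_F^2\le C\rho N$, then*
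$$(\mathbb E_kY)\hat\zeta^k\approx\mathbb E_{k-1}\Big[\sum_iY_i\Pi_i\hat\zeta^k\Big].$$

Put $Z_i=\mathbb E_kY_i$ and $\eta_i=\Pi_i\hat\zeta^k$, with sums $Z$ and $\eta$. Given $\mathcal G_{k-1}$, the pairs $(Z_i,\eta_i)$ are independent by Claim 1, and the $\eta_i$ are centered. The right side is therefore $\mathbb E_{k-1}[Z\eta]$. It remains to bound the conditional variance.

Resample the $i$th pair given $\mathcal G_{k-1}$, and mark the resulting quantities by primes. Then
$$Z\eta-Z'\eta'=(Z_i-Z_i')\eta+Z'(\eta_i-\eta_i').$$
The vectors $(Z_i-Z_i')\eta_j$, $1\le j\le N$, are orthogonal in $L^2$. So the first term has second moment at most $C\Lambda^2\,\mathbb E\|Z_i-Z_i'\|_F^2$. The second has second moment at most $C\Lambda^2\,\mathbb E\|Z\Pi_i\|_F^2$. Conditional independence gives $\sum_i\mathbb E\|Z_i-Z_i'\|_F^2\le2\,\mathbb E\|Z\|_F^2$. By the Efron–Stein inequality,
$$\mathbb E\|Z\eta-\mathbb E_{k-1}[Z\eta]\|^2\le C\Lambda^2\,\mathbb E\|Z\|_F^2=o(N).$$

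**Claim 4.** *For all $l$ and all $k>l$,*
$$(\mathbb E_lG)\hat{\mathbf x}^l\approx0,\qquad(\mathbb E_lM^{kl})\hat{\mathbf x}^l\approx0,\qquad\hat\zeta^l\approx\zeta^l .$$

For $G'\in\{G,G_{kl}\}$, let $D=\sum_i\Pi_iG'K_l\Pi_i$. This matrix is bounded and block diagonal. The blocks of $G'$ are independent and centered, so $\mathbb E\|D\|_F^2\le Cd^{-1}\|K_l\|_F^2\le CN/d$. Hence $\mathbb E\|D\hat\zeta^l\|^2\le C\Lambda^2N/d=o(N)$.

By Claim 2, we may apply Claim 3 at time $l$ with $Y_i=\Pi_iGK_l$ or with $Y_i=M_i^{kl}K_l$. The right sides are $\mathbb E_{l-1}[D\hat\zeta^l]$ and $\mathbb E_{l-1}[G^\top V_kD\hat\zeta^l]$, with the respective choices of $G'$. In the second case the deterministic part drops out because $\mathbb E_{l-1}\hat\zeta^l=0$. Both right sides are $\approx0$, which proves the first two relations.

We prove the third by induction. By symmetry of $[w(0)]$, we have $\hat\zeta^0=\tilde\zeta^0$. The field $\mathcal G_l$ involves no parameter later than $A(l-1)$. Hence $\mathbb E_lG_{l+1,l}=\mathbb E_lG$, and $\mathbb E_lG_{l+1,j}=0$ for $j<l$. If there is an earlier record, the Markov property is used here. It follows that
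$$\mathbb E_l\tilde\zeta^{l+1}\approx\Big(\sum_{j\le l}(\mathbb E_lG_{l+1,j})\hat{\mathbf x}^j,\ 0\Big)=\big((\mathbb E_lG)\hat{\mathbf x}^l,0\big)\approx0 .$$

**Claim 5.** *Let $y$ be regular, with $\Pi_iy$ a function of $(\omega_i,\mathcal G_l)$. Then $\mathbb E_m[G^\top y]\approx\mathbb E_l[G^\top y]$ for $m\ge l$.*

By (6), we may replace $y$ by $[y]$. Put $f_i=G^\top\Pi_i[y]$ and $\mathcal H=\mathcal G_T\vee\sigma([y])$. By (7), Jensen's inequality and Claim 2,
$$\mathbb E\Big\|\sum_i(\mathbb E_m-\mathbb E_l)f_i\Big\|^2\le\sum_i\mathbb E\|\mathbb E[f_i\mid\mathcal H]\|^2\le C\Lambda^2\,\mathbb E\|\mathbb E[G\mid\mathcal H]\|_F^2=o(N).$$

We now introduce the costate map $\Gamma_k=\Theta_kL^{-\top}(\mathbf Q+S_k)K_k$, and put $\lambda^k=\Gamma_k\hat\zeta^k$. If $\zeta$ is $(\Pi_i\xi,0)$ or $(0,w)$, stationarity in (2) says that $(\mathbf RU_k+\mathbf B^\top\Gamma_k)\zeta$ vanishes on the corresponding permitted inputs. Differentiating the minima with respect to the data gives
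$$\Pi_i\Gamma_k(\Pi_i\xi,0)=V_k\Pi_i\xi,\qquad\big(\Gamma_k(0,w)\big)(k)=P(k)w. \tag{8}$$

**Claim 6.** $\ \sum_k\mathbb E_T[G^\top\lambda^k]\approx\sum_lS_l\hat{\mathbf x}^l$.

Apply Claim 5 with $y=\lambda^k$. Then apply Claim 3 with $Y_i=G^\top\Pi_i\Gamma_k$, followed by $\hat\zeta^k\approx\zeta^k$. This gives
$$\mathbb E_T[G^\top\lambda^k]\approx(\mathbb E_kG)^\top\Gamma_k\hat\zeta^k\approx\mathbb E_{k-1}\Big[G^\top\sum_i\Pi_i\Gamma_k\Pi_i\zeta^k\Big]=\mathbb E_{k-1}[G^\top V_k\xi^k].$$
The equality uses (8) and the independence of $w(k)$ from $(\theta,\mathcal G_{k-1})$. For $k=0$ the result is zero.

Next, $\xi^k\approx\sum_{l<k}G_{kl}\hat{\mathbf x}^l$. Claim 5 with $y=V_kG_{kl}\hat{\mathbf x}^l$, followed by Claim 4, gives
$$\mathbb E_{k-1}[G^\top V_kG_{kl}\hat{\mathbf x}^l]\approx\mathbb E_l[G^\top V_kG_{kl}]\,\hat{\mathbf x}^l\approx\mathbb E[G^\top V_kG_{kl}]\,\hat{\mathbf x}^l .$$
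Martingale increments are orthogonal, so the last matrix equals $\mathbb E[G_{kl}^\top V_kG_{kl}]$. Summing and using (3) proves the claim.

It remains to pair $z$ with $z^*$. The entries of $L\mathbf x$ before time $k$ are $\mathcal G_{k-1}$-measurable, and $\mathbb E_{k-1}\hat\zeta^k=0$. Therefore
$$\mathbb E[\mathbf x^\top(\mathbf Q+S_k)\hat{\mathbf x}^k]=\mathbb E[(L\mathbf x)^\top\lambda^k]=\mathbb E[(\mathbf B\mathbf u+G\mathbf x+\mathbf w)^\top\lambda^k]. \tag{9}$$
An earlier start adds $x(0)-w(0)$ to the right side of (1) at time $0$. This affects only $k=0$. It contributes nothing there, because $\lambda^0$ is a centered function of $w(0)$.

We also have
$$\mathbb E[\mathbf u^\top(\mathbf R\hat{\mathbf u}^k+\mathbf B^\top\lambda^k)]=0. \tag{10}$$
Indeed, by stationarity the vector in parentheses is supported at time $k-1$. Its $i$th block is linear in $[w(k)]$ and in the $\Pi_j\hat\zeta^k$ with $j\ne i$. Given $\mathcal G_{k-1}$, each of these is centered and independent of $u_i(k-1)$.

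Combine (9) and (10) and sum over $k$:
$$\sum_k\langle z,(\hat{\mathbf x}^k,\hat{\mathbf u}^k)\rangle_J=\sum_k\mathbb E[\mathbf w^\top\lambda^k]+\mathbb E\Big[\mathbf x^\top\sum_k\big(G^\top\lambda^k-S_k\hat{\mathbf x}^k\big)\Big].$$
The trajectory $\mathbf x$ is $\mathcal G_T$-measurable and $\mathbb E\|\mathbf x\|^2=O(N)$. So the last term is $o(N)$ by Claim 6. In the other terms, Claim 4 lets us replace $\hat\zeta^k$ by $\zeta^k$ with error $o(N)$. Finally, $\xi^k$ is independent of $w(t)$ for $t\ge k$, so (8) gives $\mathbb E[\mathbf w^\top\Gamma_k\zeta^k]=\mathbb E[w(k)^\top P(k)w(k)]$. □

**Proof of Theorem 2.** By Lemma 1, Lemma 4 applies to every strategy with $b=o(d)$ and $J_T=O(N)$. Apply it first to the strategy of Lemma 3 with budget $\lceil\sqrt d\,\rceil$. This gives $\|z^*\|_J^2=J_T^*+o(N)$. For a general strategy, (5) now follows from
$$\|z\|_J^2=\|z-z^*\|_J^2+2\langle z,z^*\rangle_J-\|z^*\|_J^2 .$$
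The zero input has cost $O(N)$, so (5) applies to near-optimal strategies. Part (b) follows from (5) and Lemma 3. □

**Example 1 (Cont'd).** Here $S_l$ and $V_k$ are Kronecker products of $(T+1)\times(T+1)$ matrices with $I_N$. For $l\le s,t<T$, recursion (3) reads
$$S_l(s,t)=g^2\sum_{k=l+1}^{\min(s,t)+1}c_{kl}\,\gamma^{s+t-2k+2}\,V_k(s+1,t+1),$$
where $c_{l+1,l}=1$ and $c_{kl}=1-\gamma^2$ otherwise. The plant has $2^{N^2}$ joint modes, but the size of this recursion does not depend on $N$. ▷

Let $\tilde A_i(k)$ be $\tilde A(k)$ with all block rows except the $i$th set to zero, and let $B_i$ be the $i$th block column of $B$.

**Corollary 5.** *In the setting of Theorem 2, suppose that either the $A(k)$ are independent in time, or $\bar A=0$ and $Q$ is block diagonal. Then $P(T)=Q$ and*
$$P(k)=Q+\mathcal R(\bar A,P(k+1),B,R)+\sum_i\mathbb E\,\mathcal R(\tilde A_i(k),P(k+1),B_i,R_{ii}). \tag{11}$$
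*The feedback of [1, Theorem 1] generates $z^*$. It uses no messages and is optimal up to $o(N)$.*

**Proof.** Put $\Sigma(t)=\mathbb E[\tilde A(t)^\top V_{t+1}(t+1,t+1)\tilde A(t)]$.

With independence in time, $S_l$ is diagonal in time, with blocks $\Sigma(t)$ for $l\le t<T$. Thus (2) is an ordinary regulator problem with state weight $Q+\Sigma(t)$.

In the second case $L=I$. Backward induction and independence of the links show that $S_k$ and $V_k$ are block diagonal across both times and subsystems. Hence $P(k)=Q+\Sigma(k)$, and $\mathbf x^k$ is supported at time $k$.

In both cases, $\xi^{k+1}$ is the vector $\tilde A(k)x^*(k)$ placed at time $k+1$. The early input minimizes
$$u_i^\top R_{ii}u_i+(\tilde A_i(k)x^*(k)+B_iu_i)^\top P(k+1)(\tilde A_i(k)x^*(k)+B_iu_i).$$
This identifies $\Sigma(k)$ with the sum in (11). The early inputs form the local term of the feedback in [1], and the remaining inputs form its nominal term. □

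### 3.2 Long-Horizon Cost Function

We now let the horizon grow with the network.

**Assumption 3.** Each link is a stationary Markov process, possibly constant in time, and $W_i(k)=I$. Each $B_{ii}$ is square, with smallest singular value at least a fixed $\epsilon>0$. For some constant $c$, $\mathbb P\{\|\tilde A(k)\|>c\}\to0$.

**Theorem 6.** *Suppose Assumptions 1–3 hold, $T\to\infty$ and $T(b+1)=o(d)$. Suppose also that $b\to\infty$ or that one of the two alternatives in Corollary 5 holds. Then there is $C$ such that, for every fixed $H\ge1$,*
$$\limsup_{N\to\infty}\left|\frac{\inf J_T}{NT}-\frac{J_H^*}{N(H+1)}\right|\le\frac{C}{\sqrt H}.$$

**Proof.** Here $C$ does not depend on $H$. The deadbeat law $u(k)=-B^{-1}A(k)x(k)$ is admissible and costs at most $CN$ per step. So $\inf J_T=O(NT)$, and Theorem 2 gives $J_H^*\le CN(H+1)$ for large $N$.

For the lower bound, take a near-optimal strategy. By Lemma 1, its whole record carries $o(Nd)$ nats about $\theta$. Form $\lfloor(T+1)/(H+1)\rfloor$ disjoint windows of $H+1$ instants. The cheapest has cost $O(N)$. By the second part of Lemma 4 and the identity in the proof of Theorem 2, that cost is at least $J_H^*-o(N)$.

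For the upper bound, take the horizon-$H$ strategy of Lemma 3 or Corollary 5. Among its last $\lceil\sqrt H\,\rceil$ instants there is a time $t$ with $\mathbb E\|x(t)\|^2\le CN\sqrt H$. Apply the deadbeat input at that time. By Assumption 3 and tameness of $x(t)$, this costs at most $CN\sqrt H+o(N)$. It gives $x(t+1)=w(t+1)$, so the strategy can restart. By stationarity, every cycle costs at most $J_H^*+CN\sqrt H+o(N)$, and it has length at least $H+1-\sqrt H$. □

**Example 1 (Cont'd).** Let $\alpha=0$. Recursion (11) is scalar, and its iterates increase to the positive solution of
$$p_L=1+\frac{g^2p_L}{1+\epsilon^2p_L}. \tag{12}$$
Hence $\inf J_T/(NT)\to p_L$ for every $\gamma$, whenever $T\to\infty$ and $T(b+1)=o(N)$. ▷

## 4 Control Design with Full Model Information

In this section and the next we consider Example 1 with $\alpha=0$ and $\gamma=1$. Let $J_T^{\rm FMI}$ be the optimal cost when every controller knows $A$.

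We use two known facts. First, $A$ converges in $*$-moments to a circular element $a$ of variance $g^2$, in a $C^*$-algebra with faithful trace $\tau$. One may take $a=hu$, where $h\ge0$ is nonscalar, $\tau(h^2)=g^2$, and $u$ is a Haar unitary free from $h$ [16, 17]. Second, the number $v=g^2\epsilon\,\tau\big((\epsilon^2+|1-a|^2)^{-1}\big)$ is the unique positive solution of
$$v=\frac{g^2(v+\epsilon)}{1+(v+\epsilon)^2}; \tag{13}$$
see [18, Eq. (2.4)] with constant variances. Define
$$\Phi=\max_{v\ge0}\Big\{\log\big(1+(v+\epsilon)^2\big)-v^2/g^2\Big\}.$$

**Theorem 7.** *For this network and any $T\to\infty$, $J_T^{\rm FMI}/(NT)$ converges to a number $p_F$ with $1\le p_F<p_L$ and*
$$e^\Phi-1\le\epsilon^2p_F\le\epsilon^2+g^2\Phi. \tag{14}$$

**Proof.** For a bounded operator $A$, let $P_0=I$ and $P_{k+1}=I+A^*P_k(I+\epsilon^2P_k)^{-1}A$. Then $J_T^{\rm FMI}=\sum_{k\le T}\mathbb E\operatorname{tr}P_k$.

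The $P_k$ increase, and deadbeat control bounds them by $\kappa=1+\|A\|^2/\epsilon^2$. An optimal $k$-step trajectory from a unit vector therefore has $\|x(t)\|^2\le\kappa/(k+1)$ at some time $t$. Switching to deadbeat control there shows that $\|P_\infty-P_k\|\le\kappa^2/(k+1)$. So $P_\infty$ is a limit of polynomials in $A$ and $A^*$, uniformly on norm-bounded sets. The norm of $A$ has bounded moments and is below a constant with probability tending to one. Hence the limit exists and equals $p_F=\tau(P_\infty(a))$.

Put $Y=\epsilon^2P_\infty(a)$ and $\phi(y)=y/(1+y)$. Then $Y=\epsilon^2+a^*\phi(Y)a$. As in [19], the elements $h_j=u^{-j}hu^j$, $j\ge0$, are free. The iteration places $Y$ in the $C^*$-algebra generated by $1,h_1,h_2,\dots$, so $Y$ is free from $h$. Therefore
$$\tau(Y)=\epsilon^2+\tau(\phi(Y)h^2)=\epsilon^2+g^2\tau(\phi(Y)). \tag{15}$$
Since $a^*a$ is nonscalar, so is $Y$. Strict concavity gives $\tau(Y)<\epsilon^2+g^2\phi(\tau(Y))$. Comparison with (12) gives $p_F<p_L$.

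For a matrix $A$, put $Y_A=\epsilon^2P_\infty(A)$. The optimal closed-loop matrix $F=(I+Y_A)^{-1}A$ is stable. For $|\lambda|=1$, the Riccati equation gives
$$\epsilon^2I+(\lambda I-A)^*(\lambda I-A)=(\lambda I-F)^*(I+Y_A)(\lambda I-F).$$
Take log-determinants and average over $\lambda$. The factors containing $F$ contribute zero. Let $N\to\infty$ and use the rotation invariance of $a$ to get
$$\tau\log(1+Y)=\tau\log(\epsilon^2+|1-a|^2).$$
The right side has derivative $2v/g^2$ in $\epsilon$. So does $\Phi$, because (13) is the equation of its maximizer. Both equal $\log\epsilon^2+o(1)$ as $\epsilon\to\infty$, so they coincide. Jensen's inequality now gives the left half of (14). The right half follows from (15) and $\phi(y)\le\log(1+y)$. □

## 5 Performance Degradation under Model Information Limitation

Define the limiting performance degradation ratio $r(g,\epsilon)=p_L/p_F$.

**Theorem 8.** *Consider Example 1 with $\alpha=0$ and $\gamma=1$, and let $N,T\to\infty$.*

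*(a) If $T(b+1)/N\to0$, then $\inf J_T/J_T^{\rm FMI}\to r(g,\epsilon)>1$.*

*(b) If $Tb/N\to\infty$, then $\inf J_T/J_T^{\rm FMI}\to1$.*

*(c) As $\epsilon\to0$,*
$$r(1,\epsilon)\sim\tfrac23\,\epsilon^{-1/3},\qquad\sup_{g>0}r(g,\epsilon)\sim(4\epsilon)^{-2/3}.$$

**Proof.** Part (a) follows from Theorems 6 and 7. For (b), the controllers use deadbeat control for $\lceil N/b\rceil=o(T)$ steps while broadcasting their rows. They then use the full-information law.

For (c), write $g^2=1+\delta$ and $\delta=s\epsilon^{2/3}$. By (12), $\pi=\epsilon^2p_L$ solves $\pi^2=(\delta+\epsilon^2)\pi+\epsilon^2$. Thus
$$(\delta+\epsilon^2)_+\le\pi\le(\delta+\epsilon^2)_++\epsilon. \tag{16}$$

First let $s$ be bounded. By (13), the maximizer satisfies $v^3\le\delta v+g^2\epsilon$, so $v=O(\epsilon^{1/3})$. Substituting $v=y\epsilon^{1/3}$ and expanding gives, uniformly in $s$,
$$\Phi=\epsilon^{4/3}f(s)+O(\epsilon^2),\qquad f(s)=\max_{y\ge0}\big(2y+sy^2-y^4/2\big)>0 .$$
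By (14), $\epsilon^2p_F\sim\epsilon^{4/3}f(s)$. At $g=1$ we have $f(0)=3/2$ and $\pi\sim\epsilon$, which gives the first formula. In general, (16) gives
$$\epsilon^{2/3}r=s_+/f(s)+o(1).$$
The choice $y=4^{1/3}$ shows that $f(s)\ge4^{2/3}s$. This choice is the maximizer when $s=3\cdot4^{-1/3}$. Hence $\max_s s_+/f(s)=4^{-2/3}$.

It remains to exclude large $|s|$. If $\delta<0$, then $r\le p_L\le1/|\delta|$. If $s\ge1$ and $\epsilon\le1$, then $\pi\le3\delta$. In that case take $v=\sqrt\delta$ in the definition of $\Phi$, and use $e^{-t}\ge1-t+t^2/3$ on $[0,1]$:
$$e^\Phi-1\ge(1+\delta)e^{-\delta/(1+\delta)}-1\ge\frac{\delta^2}{3(1+\delta)}.$$
So $r\le9(1+1/\delta)$. In both cases $\epsilon^{2/3}r\le9/|s|+9\epsilon^{2/3}$, which completes the proof. □

**Remark 1.** In this network, global model information is worth most just beyond the edge of stability, at $g^2\approx1+3(\epsilon/2)^{2/3}$. Its value is unbounded as $\epsilon\to0$, but grows much more slowly than the worst-case figure $1+1/\epsilon^2$.

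**Remark 2.** The condition $b=o(d)$ in Theorem 2 cannot be relaxed to $b=O(d)$. With $b=N$, the strategy in (b) costs at most $N(Tp_F+C)+o(N)$. For a large fixed $T$, this is below $J_T^*$ by order $N$.

## 6 Conclusion

For networks of many weak independent links, we obtained a lower bound on the cost of every strategy with limited model information, under arbitrary dependence in time. Sharing forecasts attains it to leading order. Improving on it to leading order over a fixed horizon requires a public record with order $Nd$ nats about the model.

The results are asymptotic and assume full state measurement. They do not cover uncertain parameters of order one, such as the loads in the power network of [1]. We also have not determined the optimum when the budget is bounded, the process noise is of order one, and Corollary 5 does not apply. In that case Theorem 2 gives only a lower bound.
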